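# A Nearly Linear Lower Bound on the Reaching Time of Bounded Variable Structure Controllers under Large Constant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the variable structure controller (VSC) $u=-K\,\mathrm{sgn}(\sigma)$ can steer $\dot\sigma=Bu$ from the Euclidean unit ball of $\mathbb R^n$ to the origin. The input satisfies $\|u\|\le1$, the unknown matrix $B$ is constant with $\|B-I\|\le\delta<1$, and the worst Filippov solution is considered. A recent design based on linear matrix inequalities (LMIs) certifies a reaching time of order $n$. We prove that for every $\eta>0$ there is a $\delta<1$, independent of $n$, for which every gain needs time at least $n^{1-\eta}$ in all sufficiently large dimensions. Large uncertainty is necessary for this: for $\delta<1/\sqrt2$, the optimal order is $\sqrt n$. For every fixed $\delta<1$, both unit vector control (UVC) and a controller with $2n$ relays need only a time independent of $n$. Two examples illustrate the two regimes.

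## 1 Introduction

Sliding mode controllers reach their switching manifold in finite time despite model uncertainty, and the length of this reaching phase is a basic measure of their performance [16]. It has been estimated for relay systems [10], discontinuous neural networks [7], signed gradient flows [4,15], and multivariable super-twisting algorithms [8].

For the relay system $\dot\sigma=-A\,\mathrm{sgn}(\sigma)$, however, the available estimates depend strongly on the structure of $A$. If $A$ is symmetric positive definite, the classical function $\sigma^\top A^{-1}\sigma$ gives a bound in terms of the Euclidean norm of the initial state [16]. For diagonally stable systems without symmetry, Hsu, Kaszkurewicz and Bhaya [10] use a weighted $\ell_1$ norm, which can be larger by a factor $\sqrt n$. A similar discrepancy between norms arises for sign gradient descent [2].

The closest work to ours is that of Coutinho, Bessa, Rodrigues and Oliveira [5]. They turn the function of [10] into an LMI design for a constant input matrix in a polytope, and they minimize the resulting reaching-time estimate. In their first example, the region guaranteed for the VSC is an $\ell_1$ ball, strictly inside the Euclidean ball guaranteed for the UVC. This leaves open whether a better Lyapunov function, or a gain that the LMIs cannot find, would remove the difference. We know of no earlier lower bound, valid for all gains, beyond the elementary order $\sqrt n$ recalled in Section 2.1.

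**Contributions:** We answer this question for constant uncertainty, with inputs and initial states in the Euclidean unit ball.

- For every $\eta>0$, a fixed uncertainty level $\delta<1$ forces a worst-case reaching time of at least $n^{1-\eta}$ on **every** gain, for all large $n$ (Theorem 2). Hence the exponent $1$ certified by [5] cannot be lowered uniformly in $\delta$.
- For $\delta<1/\sqrt2$, the optimal reaching time has order $\sqrt n$ (Theorem 1). In this range, the estimate of [5] can be improved by a factor of order $\sqrt n$, and by no more.
- On polytopes for which the lower bound holds, the UVC and a controller with $2n$ relays have reaching times bounded independently of $n$ (Theorem 3).

The lower bound has two parts. First, any gain with a polynomial robust reaching time acts like a scalar gain on many coordinates, provided the other relays take suitable sliding values. Second, a single constant matrix can move most of the $\ell_1$ mass from these coordinates to half as many, and repeat this until one coordinate remains.

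**Organization:** Section 2 formulates the problem and proves the bounds for the VSC. Section 3 makes the comparison with the UVC. Section 4 contains the examples, and Section 5 lists what remains open.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $e_i$. For an index set $E$, the vector $v_E$ equals $v$ on $E$ and zero elsewhere, and $\mathbb R^E$ is the space of vectors supported in $E$. The principal submatrix of $M$ on $E$ is $M_{EE}$. The set $\mathrm{Sgn}(\sigma)$ consists of all $\zeta\in[-1,1]^n$ with $\zeta_i=\mathrm{sgn}(\sigma_i)$ whenever $\sigma_i\ne0$.

## 2 Limits of Robust Variable Structure Control Design

The plant is
$$\dot\sigma=Bu,\qquad \sigma,u\in\mathbb R^n,\tag{1}$$
where $B$ is an unknown constant element of a set $\mathcal B$. We mainly use
$$\mathcal B_\delta=\{B\in\mathbb R^{n\times n}:\|B-I\|\le\delta\},\qquad 0\le\delta<1,$$
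and return to polytopes in Section 3. The VSC law is $u=-K\,\mathrm{sgn}(\sigma)$, so our gain has the opposite sign to that of [5]. The Filippov solutions of the closed loop are the absolutely continuous functions satisfying
$$\dot\sigma(t)=-BK\zeta(t),\qquad \zeta(t)\in\mathrm{Sgn}(\sigma(t)),\tag{2}$$
almost everywhere. They exist from every initial state, and each extends to $[0,\infty)$ [6].

**Definition 1.** Let $T(K,\mathcal B)\in[0,\infty]$ be the supremum of the first time at which $\sigma=0$, taken over all $B\in\mathcal B$ and all solutions of (2) with $\|\sigma(0)\|\le1$. A gain is *admissible* if $\|K\zeta\|\le1$ for all $\zeta\in\{-1,1\}^n$. Let $T_{\rm vsc}(\mathcal B)$ be the infimum of $T(K,\mathcal B)$ over admissible gains.

Averaging $\|K\zeta\|^2$ over the sign vectors shows that every admissible gain has $\|K\|_F\le1$.

**Problem 1.** For fixed $\delta$, determine how $T_{\rm vsc}(\mathcal B_\delta)$ grows with $n$.

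**Remark 1.** For a polytope $\mathcal B$, Theorem 1 of [5] produces $P=\mathrm{diag}(p)>0$ and $Q>0$ with $PBK+K^\top B^\top P>Q$ on $\mathcal B$. Its reaching-time estimate is $2\sum_ip_i|\sigma_i(0)|/\lambda_{\min}(Q)$, whose maximum on the unit ball is $\hat T=2\|p\|/\lambda_{\min}(Q)$.

Suppose $\mathcal B\subset\mathcal B_\delta$. In the notation of [5], the LMIs hold with $W=X=I$, $Z=-I/\sqrt n$ and $R=rI$, for any $0<r<2(1-\delta)/\sqrt n$ and small $\xi$. This gives $K=I/\sqrt n$ and makes $\hat T$ arbitrarily close to $n/(1-\delta)$.

Conversely, suppose $(1-\delta)I\in\mathcal B$ and $K$ is admissible. Taking traces gives $n\lambda_{\min}(Q)<2(1-\delta)\|p\|$, that is, $\hat T>n/(1-\delta)$.

We will use only two consequences of a finite reaching time.

**Lemma 1.** *Let $T=T(K,\mathcal B_\delta)<\infty$ and $c=\sqrt{1-\delta^2}$.*

*(a) $K$ is nonsingular and $\|K^{-1}\|_F\le(1-\delta)\sqrt n\,T$.*

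*(b) For every $\zeta\in[-1,1]^n$, the set $W=\{i:|\zeta_i|=1,\ \zeta_i(K\zeta)_i<0\}$ satisfies*
$$\|(K\zeta)_W\|\le c\,\|K\zeta\|.\tag{3}$$

**Proof.** (a) Take $B=(1-\delta)I$. Every $\sigma_0$ in the unit ball equals $(1-\delta)K\int_0^t\zeta$ for some $t\le T$. Thus $K$ is onto and $\|K^{-1}\sigma_0\|_\infty\le(1-\delta)T$. Each row of $K^{-1}$ therefore has norm at most $(1-\delta)T$.

(b) Put $v=K\zeta$ and $y=-v_W$, so that $\zeta\in\mathrm{Sgn}(y)$. Suppose $\|y\|>c\|v\|$. The matrix $B=I-(v+y)v^\top/\|v\|^2$ satisfies $Bv=-y$ and
$$\|B-I\|^2=1-\|y\|^2/\|v\|^2<\delta^2.$$
Then $\sigma(t)=(t+1/\|y\|)\,y$ solves (2) and never vanishes, a contradiction. ∎

### 2.1 The optimal order under moderate uncertainty

For moderate $\delta$, the $\ell_1$ norm can be replaced by a Lyapunov function that depends on the unknown matrix.

**Theorem 1.** *Let $\delta<1/\sqrt2$, $B\in\mathcal B_\delta$ and $K=I/\sqrt n$. Every solution of (2) reaches the origin by time $\sqrt n\,\|B^{-1}\sigma(0)\|_3/(1-2\delta^2)$. Moreover,*
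$$\frac{\sqrt n}{1-\delta}\le T_{\rm vsc}(\mathcal B_\delta)\le\frac{\sqrt n}{(1-\delta)(1-2\delta^2)}.\tag{4}$$

**Proof.** Let $x=B^{-1}\sigma$. Then $\dot x=-\zeta/\sqrt n$ and $\|\sigma-x\|\le\delta\|x\|$. Put $E=\{i:x_i\sigma_i\le0\}$. On $E$ we have $|x_i|\le|\sigma_i-x_i|$, so $\|x_E\|\le\delta\|x\|$. Outside $E$ we have $\zeta_i=\mathrm{sgn}(x_i)$. Hence, almost everywhere,
$$\frac{\sqrt n}{3}\frac{d}{dt}\|x\|_3^3=-\sum_ix_i|x_i|\zeta_i\le-\|x\|^2+2\|x_E\|^2\le-(1-2\delta^2)\|x\|_3^2 .$$
Thus $\|x\|_3$ decreases at rate at least $(1-2\delta^2)/\sqrt n$ while $x\neq0$. The upper bound in (4) follows from $\|x\|_3\le\|x\|\le\|\sigma\|/(1-\delta)$. The lower bound follows from $n\le\|K\|_F\|K^{-1}\|_F$ and Lemma 1(a). ∎

### 2.2 The structure of an arbitrary robust gain

A gain satisfying (3) may be dense and may have singular values on many scales. We show that it nevertheless contains a large, nearly scalar subsystem. Let $s_1\ge\dots\ge s_n$ be the singular values of $K$, with $s_j=0$ for $j>n$, and fix corresponding orthonormal right singular vectors.

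The first step shows that (3) forces the outputs of $K$ to be close to sparse vectors. It uses a randomized form of the iterated rounding of Beck and Fiala [3], with constraints given by singular vectors as in Larsen [14].

**Lemma 2.** *Suppose (3) holds with $c\le1$ for all $\zeta\in[-1,1]^n$. Let $\|z\|_\infty\le1/2$ and let $m\ge1$ be an integer. There is a set $E$ with $|E|\le8m$ such that*
$$\|(Kz)_{E^c}\|\le\sqrt8\,\big(c\|Kz\|+2\rho_m\big),\qquad \rho_m=\sum_{l\ge0}2\sqrt{2^{l+1}m}\;s_{2^lm+1}.$$

**Proof.** Call a coordinate of a point in $[-1,1]^n$ *free* if its modulus is less than $1$. Starting at $z$, perform phases $l=l_0,l_0-1,\dots,0$, where $2^{l_0+1}m\ge n$.

In phase $l$, repeat the following move while more than $2^lm$ coordinates are free. Choose a nonzero direction supported on the free coordinates and orthogonal to the first $2^lm$ right singular vectors. The line through the current point in this direction meets the cube in a segment. Move to one of its endpoints, with probabilities that make the mean displacement zero. Each move reduces the number of free coordinates.

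Phase $l$ starts with at most $2^{l+1}m$ free coordinates. Its total displacement therefore has norm at most $2\sqrt{2^{l+1}m}$, and it is orthogonal to the first $2^lm$ right singular vectors. The final point $\zeta$ has at most $m$ free coordinates, and
$$\mathbb E\,\zeta=z,\qquad\|K\zeta-Kz\|\le\rho_m .$$

Let $E$ contain the coordinates that end free with probability greater than $1/8$. Then $|E|\le8m$. For $i\notin E$,
$$\tfrac12\ge\mathbb E\,\zeta_i\ge\tfrac34-2\,\mathbb P(\zeta_i=-1).$$
So $\zeta_i=-1$ has probability at least $1/8$, and the same holds for $\zeta_i=1$.

Define $\Phi_\zeta(v)=\big(\sum_{|\zeta_i|=1}\min\{\zeta_iv_i,0\}^2\big)^{1/2}$. The preceding estimate gives
$$\mathbb E\,\Phi_\zeta(Kz)^2\ge\|(Kz)_{E^c}\|^2/8.$$
On the other hand, $\Phi_\zeta$ is $1$-Lipschitz, so (3) gives
$$\Phi_\zeta(Kz)\le c\|K\zeta\|+\rho_m\le c\|Kz\|+2\rho_m.$$
Combining the two inequalities proves the lemma. ∎

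The next lemma is a standard argument of Gluskin [9]. It relies on Šidák's inequality [17]: the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.

**Lemma 3.** *There is an absolute constant $a_0>0$ with the following property. If finitely many vectors $f_i\in\mathbb R^d$ satisfy $\sum_i\|f_i\|^4\le17d$, then some $z$ has $\|z\|\ge a_0\sqrt d$ and $|f_i^\top z|\le1$ for all $i$.*

**Proof.** For a standard normal variable $g$, the function $-x^{-4}\log\mathbb P(|g|\le1/x)$ is continuous on $(0,\infty)$ and tends to zero at both ends. Let $C_0$ be its maximum. The intersection of the slabs has Gaussian measure at least $e^{-17C_0d}$. The ball of radius $a_0\sqrt d$ has measure at most $(a_0\sqrt e)^d$, which is smaller if $a_0$ is small enough. ∎

Together, these lemmas yield many relays that each act substantially on their own coordinate, after a small correction by the others.

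**Lemma 4.** *For each $\eta\in(0,1/2)$ there are $C\ge1$ and $\delta_0<1$, depending only on $\eta$, with the following property. Suppose $\delta_0\le\delta<1$, $\|K\|_F\le1$ and $T(K,\mathcal B_\delta)\le n^2$. Then there are numbers $q\ge n^{1-\eta/3}$ and $0<s\le q^{-1/2}$, an index set $\mathcal I$ with $|\mathcal I|\ge q/8$, and a matrix $Z$ with $n$ rows and columns indexed by $\mathcal I$, such that*
$$\|Z\|\le C,\qquad\|KZ\|\le Cs,$$
*and, for all $i\in\mathcal I$ and $l\ne i$,*
$$Z_{ii}=1,\qquad|Z_{li}|\le\tfrac14,\qquad(KZ)_{ii}\ge s/C.$$

**Proof.** We take $\delta_0$ large enough that $c=\sqrt{1-\delta^2}\le1/6$, and increase it once more in Step 3.

*Step 1: choice of a scale.* Lemma 1(a) gives $s_n\ge n^{-5/2}$. Let $A=8/\eta$, let $q$ be an index maximizing $j^As_j$, and put $s=s_q$. Then
$$s_j\le s\,(q/j)^A\qquad\text{for all }j\ge1.\tag{5}$$
We have $qs^2\le\|K\|_F^2\le1$. Also $q^A\ge q^As\ge n^{A-5/2}$, so $q\ge n^{1-\eta/3}$.

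Let $k=\lfloor q/1000\rfloor$. Let $\Pi$ be the orthogonal projection onto the complement of the first $k$ right singular vectors, and put $R=K\Pi$. By (5), $\|R\|\le Ds$, where $D=1000^A$.

*Step 2: at least $q/4$ rows of $R$ have norm at least $a_1s$, for some $a_1>0$ depending only on $\eta$.* Suppose fewer rows have this property. Let $\mathcal W$ consist of the vectors that lie in the span of right singular vectors $k+1,\dots,q$ and are annihilated by those rows. Then $d=\dim\mathcal W\ge q/2$. On $\mathcal W$ we have $K=R$ and
$$s\|z\|\le\|Kz\|\le Ds\|z\|.$$

Represent the functionals $z\mapsto z_i$ and $z\mapsto(Kz)_i$ on $\mathcal W$ by vectors $p_i,r_i\in\mathcal W$. They satisfy
$$\|p_i\|\le1,\qquad\sum_i\|p_i\|^2=d,\qquad\|r_i\|\le a_1s,\qquad\sum_i\|r_i\|^2\le dD^2s^2.$$
With $\tau=s\sqrt{a_1D}$, it follows that $\sum_i\|2p_i\|^4+\sum_i\|r_i/\tau\|^4\le17d$. Lemma 3 gives $z\in\mathcal W$ with
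$$\|z\|_\infty\le\tfrac12,\qquad\|Kz\|_\infty\le\tau,\qquad\|Kz\|\ge a_0s\sqrt{q/2}.$$

Apply Lemma 2 with $m=\mu q$, where $\mu\ge1$ is an integer. Since $A\ge2$, (5) gives $\rho_m\le5s\sqrt q\,\mu^{-3/2}$. Hence
$$\|Kz\|\le\tau\sqrt{8\mu q}+\tfrac12\|Kz\|+30s\sqrt q\,\mu^{-3/2},$$
and therefore
$$a_0/\sqrt8\le\sqrt{8\mu a_1D}+30\mu^{-3/2}.$$
This is false if $\mu$ is a large absolute constant and $a_1$ is then chosen small enough in terms of $D$. The claim follows.

*Step 3: construction of $Z$.* Since $\sum_i\|e_i-\Pi e_i\|^2=k$, at most $100k\le q/10$ indices have $\|e_i-\Pi e_i\|>1/10$. Remove these from the indices found in Step 2. The remaining set $\mathcal I$ has at least $q/8$ elements. For $i\in\mathcal I$, consider
$$\tilde z=\Pi e_i\pm\frac{R^\top e_i}{10\,\|R^\top e_i\|}.$$
This vector lies in the range of $\Pi$, and $\|\tilde z-e_i\|\le1/5$. Moreover, $(K\tilde z)_i=R_{ii}\pm\|R^\top e_i\|/10$. Choose the sign so that this number has modulus at least $a_1s/10$, and let column $i$ of $Z$ be $\tilde z/\tilde z_i$. Then
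$$Z_{ii}=1,\qquad|Z_{li}|\le\tfrac14\ \ (l\ne i),\qquad|(KZ)_{ii}|\ge a_1s/12,\qquad\|KZe_i\|\le2Ds.$$

Increase $\delta_0$ so that $c<a_1/(24D)$. Applying (3) to $\zeta=Ze_i$ then shows that $(KZ)_{ii}$ is positive. Finally,
$$\|Z\|\le\tfrac54\Big(1+\frac{D}{10a_1}\Big),\qquad\|KZ\|=\|RZ\|\le Ds\|Z\|.$$
All the asserted bounds hold for a sufficiently large $C=C(\eta)$. ∎

We next select columns of $Z$ that can be added together without exceeding the range of any relay. Constants in $O(\cdot)$ depend only on $\eta$.

We use the paving theorem of Marcus, Spielman and Srivastava [13, Theorem 6.1]. For a Hermitian matrix $M$ with zero diagonal and $0<\theta<1$, it partitions the indices into $O(\theta^{-4})$ sets $E$, each with $\|M_{EE}\|\le\theta\|M\|$.

**Lemma 5.** *Assume the hypotheses of Lemma 4, with $n$ sufficiently large in terms of $\eta$, and put $\theta=(\log n)^{-3}$. There are disjoint index sets $\mathcal J_0,\dots,\mathcal J_{L-1}$, with union $\mathcal J$, such that*
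$$|\mathcal J_j|=2^j,\qquad2^{L-1}\ge q/(\log n)^{O(1)}.$$
*There are also vectors $b_j\in\{-1,0,1\}^n$ with support $\mathcal J_j$, a number $\gamma\ge s/C$, and a linear map $\Gamma:\mathcal H\to\mathbb R^n$, where $\mathcal H=\mathrm{span}\{b_j\}$, such that every $x\in\mathcal H$ satisfies*
$$(\Gamma x)_{\mathcal J}=x,\qquad\|\Gamma x\|_\infty=\|x\|_\infty,\tag{6}$$
$$\|K\Gamma x\|\le2Cs\|x\|,\qquad\|(K\Gamma x)_{\mathcal J}-\gamma x\|\le O(\theta s)\|x\|.\tag{7}$$

**Proof.** Call an entry of $Z$ *large* if its modulus exceeds $\theta$, and *small* otherwise. Each row and column has at most $C^2/\theta^2$ large entries. We reduce $\mathcal I$ in four steps. Each retains a fraction at least $\theta^{O(1)}$ and preserves the properties obtained before it.

1. Keep each index independently with probability $\theta^2$. Let $X_l$ be $\theta^{-2}$ times the sum of squares of the retained small entries in row $l$. This is a sum of independent $[0,1]$-valued variables with total mean at most $C^2$, so $\mathbb Ee^{X_l}\le e^{2C^2}$. With probability tending to one, $X_l\le2\log n$ for every $l$ and at least $\theta^2|\mathcal I|/2$ indices remain. Fix such an outcome.

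2. Join two indices if their columns have large entries in a common row. This graph has degree at most $C^4/\theta^4$. Keep a largest independent set. Now each row has at most one large entry.

3. The numbers $(KZ)_{ii}$ lie in $[s/C,Cs]$. By the pigeonhole principle, keep a set on which they are all within $\theta s$ of one number $\gamma\ge s/C$.

4. Consider the off-diagonal parts of the remaining principal submatrices of $Z$ and $KZ$. Their norms are at most $2C$ and $2Cs$. Apply the paving theorem successively to their symmetric parts and to $\sqrt{-1}$ times their skew-symmetric parts, keeping a largest set each time.

Discard at most half of what remains to obtain a set $\mathcal J$ of size $2^L-1$, and partition it into blocks of the required sizes. We now have
$$\|Z_{\mathcal{JJ}}-I\|=O(\theta),\qquad\|(KZ)_{\mathcal{JJ}}-\gamma I\|=O(\theta s).$$
Let $\bar Z$ consist of the columns of $Z$ indexed by $\mathcal J$, and define $\Gamma=\bar Z\,Z_{\mathcal{JJ}}^{-1}$ on $\mathbb R^{\mathcal J}$. This gives (7) and the first identity in (6).

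It remains to choose the signs. We have $\|\Gamma-\bar Z\|=O(\theta)$. For $l\notin\mathcal J$, steps 1 and 2 therefore express row $l$ of $\Gamma$ as a sum of two vectors. The first has at most one nonzero entry, of modulus at most $1/4$. The second, $g_l$, has norm $O(\theta\sqrt{\log n})$.

Choose the nonzero entries of the $b_j$ as independent random signs. By Hoeffding's inequality, with probability at least $1-2L/n>0$,
$$|g_l^\top b_j|\le2\sqrt{\log n}\,\|g_l\|\qquad\text{for all }l\notin\mathcal J\text{ and all }j.$$
Fix such signs. For $x\in\mathcal H$ and $l\notin\mathcal J$,
$$|(\Gamma x)_l|\le\big(\tfrac14+O(L\theta\log n)\big)\|x\|_\infty\le\|x\|_\infty,$$
because $L=O(\log n)$. This proves the second identity in (6). ∎

### 2.3 The lower bound for every gain

The slow solution passes through the blocks $\mathcal J_{L-1},\dots,\mathcal J_0$ in turn. The mechanism resembles the cascades in dyadic models of fluid motion [12], but here it is produced by relays and one constant matrix.

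For vectors $b_j\in\{-1,0,1\}^n$ with disjoint supports $\mathcal J_j$ of size $2^j$, define an operator $S$ on their span $\mathcal H$ by
$$Sb_j=\sum_{l<j}b_l-\sum_{l>j}2^{j-l}b_l.\tag{8}$$
For $0<\varepsilon\le1/4$, put
$$G=\varepsilon I+S,\qquad\lambda=\frac{2(1-\varepsilon)}{1+2\varepsilon}\in[1,2).$$

**Lemma 6.** *The operator $S$ is skew-symmetric and $\|S\|\le2\sqrt2$. Suppose $L\ge2$, the linear map $\Gamma$ satisfies (6), and, for some $\kappa>0$,*
$$BK\Gamma Gw=\kappa w\qquad\text{for all }w\in\mathcal H.\tag{9}$$
*Then (2) has a solution with $\|\sigma(0)\|=1$ that attains the norm $(\lambda/\sqrt2)^{L-1}$ and does not vanish before time $(\lambda/\sqrt2)^{L-1}/(2\kappa)$.*

**Proof.** In the orthonormal basis $2^{-j/2}b_j$, the $(l,j)$ entry of $S$ is $\mathrm{sgn}(j-l)\,r^{|j-l|}$, with $r=1/\sqrt2$. This is a skew-symmetric Toeplitz matrix. Its symbol has modulus
$$\frac{2r|\sin\omega|}{1-2r\cos\omega+r^2}\le\frac{2r}{1-r^2}=2\sqrt2,$$
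which bounds its norm.

For $1\le j\le L-1$, let $w_j=b_j-\lambda b_{j-1}$. By (8), the coefficient of $b_l$ in $Gw_j$ is
$$\begin{cases}1-\lambda,&l<j-1,\\ 1-\lambda\varepsilon,&l=j-1,\\ \varepsilon+\lambda/2,&l=j,\\ -2^{j-l}(1-\lambda/2),&l>j.\end{cases}$$
The choice of $\lambda$ makes the two middle values equal to a common number $\alpha\ge\lambda/2$. The other values have modulus at most $\lambda/2$.

By (6), the vector $\zeta^{(j)}=\Gamma Gw_j/\alpha$ lies in $[-1,1]^n$ and agrees with $b_j+b_{j-1}$ on $\mathcal J_j\cup\mathcal J_{j-1}$. Thus $\zeta^{(j)}\in\mathrm{Sgn}(\sigma)$ whenever $\sigma$ is a nonnegative combination of $b_j$ and $b_{j-1}$. By (9), the corresponding velocity is $-\kappa w_j/\alpha$. So, for every $\nu>0$, the straight motion from $\nu b_j$ to $\lambda\nu b_{j-1}$ in time $\nu\alpha/\kappa$ solves (2) and avoids the origin.

Concatenate these motions, starting from the unit vector $2^{-(L-1)/2}b_{L-1}$. The last one ends at $(\lambda/\sqrt2)^{L-1}b_0$. Its duration is $(\lambda/\sqrt2)^{L-1}\alpha/(\lambda\kappa)$, which is at least the asserted time. ∎

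We can now state the main result.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there are $\delta<1$ and $n_0$ such that, for all $n\ge n_0$, every $K\in\mathbb R^{n\times n}$ with $\|K\|_F\le1$ satisfies*
$$T(K,\mathcal B_\delta)\ge n^{1-\eta}.\tag{10}$$
*In particular, $T_{\rm vsc}(\mathcal B_\delta)\ge n^{1-\eta}$. If in addition $T(K,\mathcal B_\delta)\le n^2$, then for some constant $B\in\mathcal B_\delta$ a solution starting on the unit sphere attains norm at least $n^{1/2-\eta}$.*

**Proof.** Take $C$ and $\delta_0$ from Lemma 4. Choose $\varepsilon\in(0,1/4]$ with $\lambda\ge2^{1-\eta/3}$, and then $\delta\in[\delta_0,1)$ with
$$1-\delta^2\le\varepsilon^2/(144C^4).$$
These choices depend only on $\eta$. If $T(K,\mathcal B_\delta)>n^2$, there is nothing to prove. Otherwise, apply Lemmas 4 and 5, and put
$$M=K\Gamma G:\mathcal H\to\mathbb R^n,\qquad\kappa=\varepsilon s/(2C).$$

Every $w\in\mathcal H$ is supported in $\mathcal J$ and satisfies $w^\top Gw=\varepsilon\|w\|^2$. Also $\|G\|\le3$. For large $n$, (7) therefore gives
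$$w^\top Mw\ge\big(\gamma\varepsilon-O(\theta s)\big)\|w\|^2\ge\kappa\|w\|^2,\qquad\|Mw\|\le6Cs\|w\|.$$
In particular, $M$ is injective, and
$$\|\kappa w-Mw\|^2\le\|Mw\|^2-\kappa^2\|w\|^2\le\Big(1-\frac{\varepsilon^2}{144C^4}\Big)\|Mw\|^2\le\delta^2\|Mw\|^2.$$

Define $B$ by $BMw=\kappa w$ on $M\mathcal H$, and as the identity on the orthogonal complement of $M\mathcal H$. The last inequality shows that $B\in\mathcal B_\delta$, and (9) holds by construction.

The solution given by Lemma 6 attains the norm
$$(\lambda/\sqrt2)^{L-1}\ge(2^{L-1})^{1/2-\eta/3}\ge q^{1/2-\eta/3}/(\log n)^{O(1)}.$$
Since $2\kappa\le s\le q^{-1/2}$, its reaching time is at least $q^{1-\eta/3}/(\log n)^{O(1)}$. Both assertions follow for large $n$ from $q\ge n^{1-\eta/3}$. ∎

For $K=I/\sqrt n$, the function $\|\sigma\|_1$ decreases, so solutions from the unit ball never exceed norm $\sqrt n$. The overshoot exponent in Theorem 2 is therefore also optimal up to $\eta$.

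**Remark 2.** The change of regime persists under a spectral bound on the gain. Rescaling time in (10) gives $T(K,\mathcal B_\delta)\ge n^{1-\eta}/\|K\|_F$ for every $K\ne0$. Thus every gain with $\|K\|\le1$ needs time at least $n^{1/2-\eta}$. For $\delta<1/\sqrt2$, Theorem 1 instead gives a bound independent of $n$ for $K=I$.

**Remark 3.** Well-conditioned changes of the switching surfaces do not help. Consider $u=-K\,\mathrm{sgn}(H\sigma)$, with $H$ square, $\|H^{-1}\|=1$ and $\|H\|\le\chi$. Take $\delta$ from Theorem 2 and put $\beta=(1-\delta)/(4\chi^2)$.

For $B'\in\mathcal B_\delta$, the matrix $B=\beta H^{-1}B'H^{-\top}$ satisfies $x^\top Bx\ge4\beta^2\|x\|^2$ and $\|B\|\le2\beta$. Hence $\|B-I\|^2\le1-4\beta^2$. The variable $y=H\sigma$ obeys (2) with matrix $B'$ and gain $\beta H^{-\top}K$, whose Frobenius norm is at most $\|K\|_F$. Since $\|\sigma(0)\|\le\|y(0)\|$, the bound (10) holds for these laws at the uncertainty level $\sqrt{1-4\beta^2}$.

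## 3 Comparison with Robust Unit Vector Control

The plants in Theorem 2 are easy to control by other laws with $\|u\|\le1$. One is the UVC
$$u=-\sigma/\|\sigma\|.\tag{11}$$
Another comes from Kashin's theorem [11], in the form given in [1, Lecture 4]. There is an absolute constant $a>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies $\|\sigma\|_1+\|U\sigma\|_1\ge a\sqrt n\,\|\sigma\|$ for all $\sigma$. This gives a law with $2n$ relays:
$$u=-\frac{\mathrm{sgn}(\sigma)+U^\top\mathrm{sgn}(U\sigma)}{2\sqrt n}.\tag{12}$$

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that, for every sufficiently large $n$, some polytope $\mathcal B\subset\mathbb R^{n\times n}$ has the following properties.*

*(a) The VSC LMIs of [5] yield an admissible gain with $\hat T\le C_\eta n$.*

*(b) Every admissible gain has $T(K,\mathcal B)\ge n^{1-\eta}$.*

*(c) Under either (11) or (12), every solution from the unit ball reaches the origin by time $C_\eta$, for every $B\in\mathcal B$.*

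**Proof.** Take $\delta$ from Theorem 2 and put $\delta'=(1+\delta)/2$. Since $\mathcal B_\delta$ is compact and lies in the interior of the convex set $\mathcal B_{\delta'}$, there is a polytope with $\mathcal B_\delta\subset\mathcal B\subset\mathcal B_{\delta'}$. Remark 1 gives (a), and Theorem 2 gives (b).

Under (11), $\frac{d}{dt}\|\sigma\|\le-(1-\delta')$ away from the origin, so the reaching time is at most $1/(1-\delta')$.

Under (12), use
$$V(\sigma)=\frac{\|\sigma\|_1+\|U\sigma\|_1}{2\sqrt n},\qquad\frac a2\|\sigma\|\le V(\sigma)\le\|\sigma\|.$$
A Filippov solution satisfies $\dot\sigma=-Bg$, where $g$ is a subgradient of $V$ at $\sigma$. The chain rule for convex functions gives $\dot V=-g^\top Bg\le-(1-\delta')\|g\|^2$ almost everywhere. Since $g^\top\sigma=V(\sigma)$, we have $\|g\|\ge a/2$ when $\sigma\ne0$. The reaching time is thus at most $4/(a^2(1-\delta'))$. ∎

## 4 Numerical Results

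The values below are computed from the formulas of Section 2, without simulation.

### 4.1 Example 1: Moderate uncertainty

Let $n=100$, and let $\mathcal B\subset\mathcal B_{1/2}$ be any polytope containing $I/2$. By Remark 1, the estimate of [5] exceeds $200$ for every admissible gain that it certifies. Theorem 1 shows that $K=I/10$ reaches the origin by time $40$. The proof of Lemma 1(a) uses only $B=I/2$, so no admissible gain guarantees a time below $20$.

### 4.2 Example 2: An explicit cascade

For the scalar gain $K=I/\sqrt n$, the slow plant can be written down. Let $n=2^L-1$ with $L\ge2$, and let $b_j$ be the indicator vector of $\mathcal J_j=\{2^j,\dots,2^{j+1}-1\}$. Extended by zero on $\mathcal H^\perp$, the operator (8) has entries
$$S_{ii'}=\mathrm{sgn}(j'-j)\,2^{-\max\{j,j'\}},\qquad i\in\mathcal J_j,\quad i'\in\mathcal J_{j'}.$$
Take $B=\varepsilon(\varepsilon I+S)^{-1}$. This matrix is normal, with $\|B-I\|^2\le8/(8+\varepsilon^2)$ and condition number at most $\sqrt{8+\varepsilon^2}/\varepsilon$. Lemma 6 applies with $\Gamma x=x$ and $\kappa=\varepsilon/\sqrt n$.

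For $\varepsilon=1/10$, we have $\lambda=3/2$, and the condition number is below $29$ in every dimension. The reaching time is at least $5\sqrt n\,(3/\sqrt8)^{L-1}$, which grows faster than $n^{0.58}$.

For $\varepsilon=1/100$ and $n=1023$, we have $\lambda=33/17$. Along the cascade, the Lyapunov function $\|\sigma\|_1$ falls from about $22.6$ to $17.3$, while the Euclidean norm rises from $1$ to about $17.3$. Under the UVC, the Euclidean norm decreases monotonically for the same plant.

## 5 Conclusion

With bounded inputs and constant uncertainty, the reaching-time estimate of [5] can be improved from order $n$ to the optimal order $\sqrt n$ when $\delta<1/\sqrt2$. As $\delta$ approaches $1$, the exponent achievable by the best gain approaches $1$. In that regime, the gap between the VSC and the UVC is a property of the relay law, and no change of gain or Lyapunov function removes it.

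We have not determined the exact value of $\delta$ at which the order $\sqrt n$ is lost, and the constants in Theorem 2 are not optimized. It also remains open whether the lower bound holds for polytopes with polynomially many vertices, or for $n$ switching surfaces with no bound on their conditioning.
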